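\documentclass[12pt]{article}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Nonexistence of perfect and multifold perfect\\ permutation codes under local metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of a ball of a perfect code in $S_n$ divides $n!$, so its prime factors are at most $n$. We show that for local errors the bound $n$ can be replaced by a constant. Suppose that the positions form a metric space of polynomial growth, and that the error patterns in a set $T$ have bounded displacement and are evenly spread over the positions. If translates of $T$ cover a permutation group exactly $\lambda$ times, then every prime factor of $|T|$ above a constant divides $\lambda$. This applies to balls of any fixed radius $t$ under the Kendall $\tau$-metric, the cyclic Kendall $\tau$-metric, Spearman's footrule, Spearman's rho, and the Coxeter metrics of types $B$ and $D$. In all six cases, for fixed $t\geq2$, a $\lambda$-fold perfect code requires $\lambda\geq c\,n^{p-1-\varepsilon}$, where $p$ is the largest prime not exceeding $t$ and $c=c(t,\varepsilon)>0$. For $t=1$, the lengths of perfect codes have density zero. Under the Kendall $\tau$-metric these lengths have no prime factor above $53$; we do not exclude such lengths.
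\end{abstract}

\section{Introduction}

Rank modulation stores data in a flash memory as the order of the charge levels of $n$ cells \cite{JMSB}. Small changes of charge exchange neighbouring ranks, which leads to codes in $S_n$ under the Kendall $\tau$-metric \cite{JSB}. A basic question is whether such codes can attain the sphere-packing bound.

For one error the ball has size $n$. Perfect codes do not exist when $n>4$ is prime or $4\leq n\leq10$ \cite{EW,BE}, or when $n=14,15$ \cite{ABJ}. Dejter and Serra \cite{DS} stated a result covering all $n\geq4$, but Buzaglo and Etzion \cite{BE} found a gap in the proof and asked about other lengths and radii. Abdollahi et al.\ \cite{ABJ} conjectured nonexistence when $n$ is twice an odd prime. Wang, Wang, Yin and Fu \cite{WWYF} computed the ball sizes for $t=2,3,4,5$ and excluded the lengths for which the ball size has a prime factor larger than $n$. Recent spectral bounds can be found in \cite{AJMR}. As far as we know, the literature excludes no radius for all large $n$, and for one error it excludes no infinite family of composite lengths.

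In this paper we replace the threshold $n$ in the criterion of \cite{WWYF} by a constant. The reason is not specific to the Kendall $\tau$-metric, or even to balls. Theorem \ref{thm:main} concerns any set $T$ of error patterns that have bounded displacement and are evenly spread over a space of positions of polynomial growth. It shows that in a $\lambda$-fold tiling by $T$, every prime factor of $|T|$ above a constant divides $\lambda$. For patterns confined to windows of bounded length, no further assumption is needed (Corollary \ref{cor:window}).

We apply this to six families of metrics: the Kendall $\tau$-metric, its cyclic version, Spearman's footrule and rho, and the Coxeter metrics of types $B$ and $D$. A code is $\lambda$-fold perfect if every ball of radius $t$ contains exactly $\lambda$ codewords, that is, if it attains the sphere-packing bound for decoding with lists of size $\lambda$. For fixed $t\geq2$ we prove that
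\[
\lambda\geq c(t,\varepsilon)\,n^{p-1-\varepsilon}\qquad\text{for every }\varepsilon>0,
\]
where $p$ is the largest prime not exceeding $t$ (Theorem \ref{thm:metrics}). The whole ball has about $n^t/t!$ elements. So for prime $t$, even perfect list decoding forces a code to contain a proportion at least of order $n^{-1-\varepsilon}$ of the group. Taking $\lambda=1$, each of the six families has perfect codes of a given radius $t\geq2$ for only finitely many $n$. For $t=1$ the possible lengths have density zero. In the Kendall case they have no prime factor above $53$ (Theorem \ref{thm:53}), which proves the nonexistence conjectured in \cite{ABJ} for twice a prime $p\geq59$.

Counting codewords in cosets of a subgroup is a classical method \cite{RT,EW,BE,ABJ}. It is normally used by showing that the resulting linear system is nonsingular, which is difficult unless the subgroup has a very large orbit. We use a subgroup with orbits of bounded size, and we never decide whether the system is singular. Instead we show that every solution of the homogeneous system is extremely small at one particular coset. An integer solution of moderate size must then vanish there. The decay is of the same kind as in Agmon estimates on graphs \cite{KP,St}, but we prove directly what we need.

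Section \ref{sec:pre} contains the definitions. Section \ref{sec:coset} proves the general theorem, and Section \ref{sec:metrics} applies it to the six metrics. Section \ref{sec:one} obtains the constant $53$, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

Let $X$ be a set of $n$ positions with an integer-valued metric $\rho$. We say that $X$ has \emph{growth $(A,\kappa)$} if every closed ball of radius $r\geq1$ has at most $Ar^\kappa$ points. For instance, any subset of $[n]=\{1,\dots,n\}$ with $\rho(i,j)=|i-j|$ has growth $(3,1)$.

Permutations are multiplied by $(\pi\sigma)(x)=\pi(\sigma(x))$, and $\epsilon$ is the identity. The \emph{displacement} of a permutation $\sigma$ of $X$ is
\[
\|\sigma\|=\sum_{x\in X}\rho(x,\sigma(x)).
\]
The triangle inequality gives $\|\pi\sigma\|\leq\|\pi\|+\|\sigma\|$.

\begin{definition}
Let $G$ be a group of permutations of $X$, let $T\subseteq G$ be nonempty, and let $\lambda\geq1$. A set $C\subseteq G$ is a \emph{$\lambda$-fold tiling} by $T$ if $|C\cap\pi T|=\lambda$ for all $\pi\in G$.
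\end{definition}

\begin{definition}
The set $T$ is \emph{$(D,K)$-local} if $\|\sigma\|\leq D$ for all $\sigma\in T$, and each position is moved by at most $K|T|/n$ elements of $T$.
\end{definition}

Write $s_i=(i,i+1)$. We consider the following six weights. In each case the ball of radius $t$ around $\pi$ is $\pi B_t$, where $B_t$ is the set of elements of weight at most $t$.
\begin{enumerate}
\item Kendall $\tau$: the word length in $S_n$ with respect to $s_1,\dots,s_{n-1}$.
\item Cyclic Kendall $\tau$ \cite{BE}: the same, with the additional generator $(1,n)$.
\item Spearman's footrule \cite{DG}: $\frac12\sum_i|\sigma(i)-i|$ on $S_n$.
\item Spearman's rho \cite{DG}: $\frac12\sum_i(\sigma(i)-i)^2$ on $S_n$. Its square root defines a metric with the same balls.
\item Type $B$: the Coxeter length on the signed permutations of $[n]$.
\item Type $D$: the Coxeter length on the signed permutations of $[n]$ with an even number of sign changes.
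\end{enumerate}
All six weights are integers and are invariant under inversion. A \emph{$\lambda$-fold perfect code of radius $t$} is a $\lambda$-fold tiling by $B_t$. For $\lambda=1$ it is a \emph{perfect code}.

For a finite set $S$ of primes and an integer $N\neq0$, let $[N]_S$ be the largest positive divisor of $N$ composed of primes in $S$. We use the following consequence of the $p$-adic Thue--Siegel--Roth theorem.

\begin{proposition}[{\cite[Theorem 2.1]{BEG}}]
\label{prop:BEG}
Let $Q\in\mathbb Z[x]$ have degree $d\geq2$ and no multiple roots. For every nonempty finite set $S$ of primes and every $\varepsilon>0$ there is a constant $c$ such that $[Q(n)]_S\leq c\,|Q(n)|^{1/d+\varepsilon}$ for all integers $n$ with $Q(n)\neq0$.
\end{proposition}

\section{The number of codewords in a coset of a Young subgroup}
\label{sec:coset}

In this section $C$ is a $\lambda$-fold tiling of $G$ by $T$. We first derive linear equations for the numbers of codewords in cosets. We then find a coset for which the equations determine this number.

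\subsection{The counting equations}

Let $\chi$ be a colouring of $X$. The \emph{word} of $\pi\in G$ is the colouring $\chi\pi=\chi\circ\pi$. Let $W$ be the set of words, and put
\[
H=\{\pi\in G:\chi\pi=\chi\},\qquad h=|H|.
\]
The permutations with a given word form a coset $H\pi$. For $w\in W$ define the integer
\[
E(w)=|T|\cdot|\{\pi\in C:\chi\pi=w\}|-\lambda h .
\]

\begin{lemma}
\label{lem:count}
For every $w\in W$ we have $|E(w)|\leq|T|h$ and
\begin{equation}
\sum_{\sigma\in T}E(w\sigma)=0. \label{eq:count}
\end{equation}
If $E(\chi)=0$, then $|T|$ divides $\lambda h$. If all colour classes have size at most $b$, then $h\leq b^n$ and $h$ has no prime factor above $b$.
\end{lemma}

\begin{proof}
Both terms in the definition of $E(w)$ lie in $[0,|T|h]$, since $\lambda\leq|T|$. The map $\pi\mapsto\pi\sigma$ is a bijection from the permutations with word $w$ to those with word $w\sigma$. Summing $|C\cap\pi T|=\lambda$ over the $h$ permutations $\pi$ with word $w$ therefore gives
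\[
\sum_{\sigma\in T}|\{\pi\in C:\chi\pi=w\sigma\}|=\lambda h,
\]
which is \eqref{eq:count}. The divisibility is immediate from the definition of $E(\chi)$. Finally, $H$ is a subgroup of the product of the symmetric groups of the colour classes.
\end{proof}

\subsection{Local error patterns}

We need a colouring with small classes in which most positions are far from all other colours. It is provided by the standard ball-growing argument \cite{Aw}.

\begin{lemma}
\label{lem:colour}
Let $X$ have growth $(A,\kappa)$, let $\delta>0$, and let $R$ be a positive integer. Put $b=A(2R^2)^\kappa$ and suppose that $(1+\delta)^R>b$. Then there are a colouring $\chi$ with classes of size at most $b$ and a set $Z\subseteq X$ with $|X\setminus Z|\leq\delta n$, such that $\chi$ is constant on the ball of radius $R$ around each point of $Z$.
\end{lemma}

\begin{proof}
Start with $U=X$. Choose $x\in U$, and let $U_k$ be the set of points of $U$ within distance $2Rk$ of $x$. Since $|U_0|=1$ and $|U_R|\leq b<(1+\delta)^R$, some $k$ with $0\leq k<R$ satisfies $|U_{k+1}|\leq(1+\delta)|U_k|$. Call $U_k$ a core, delete $U_{k+1}$ from $U$, and repeat until $U$ is empty.

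Let $Z$ be the union of the cores. Then $|X\setminus Z|\leq\delta|Z|$. Distinct cores are more than $2R$ apart, so their $R$-neighbourhoods in $X$ are disjoint. Each neighbourhood lies in a ball of radius $2Rk+R\leq2R^2$. Give each neighbourhood its own colour, and give each remaining point its own colour.
\end{proof}

Suppose now that $T$ is $(D,K)$-local, and let $\chi$ and $Z$ be given by Lemma \ref{lem:colour} with $\delta=1/(8K)$ and $R\geq D$. For $w\in W$ put
\[
\Phi(w)=\min\{\|\pi\|:\pi\in G,\ \chi\pi=w\}.
\]
Then $\Phi(\chi)=0$, and $\Phi(w\sigma)\leq\Phi(w)+D$ for $\sigma\in T$.

\begin{lemma}
\label{lem:grow}
If $\Phi(w)\leq Rn/(8K)$ and $E(w)\neq0$, then $|E(w\sigma)|\geq3|E(w)|$ for some $\sigma\in T$.
\end{lemma}

\begin{proof}
Write $w=\chi\pi$ with $\|\pi\|=\Phi(w)$. Call a position $x$ \emph{good} if $x\in Z$ and $w(x)=\chi(x)$. If $x\in Z$ is not good, then $\chi(\pi(x))\neq\chi(x)$, so $\rho(x,\pi(x))>R$. Hence the number of positions that are not good is at most
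\[
\delta n+\frac{\Phi(w)}{R}\leq\frac{n}{4K}.
\]
By locality, at most $|T|/4$ elements of $T$ move one of these positions.

Let $\sigma\in T$ move only good positions. If $\sigma$ moves $x$, then it also moves $\sigma(x)$, so both positions are good. Since $\rho(x,\sigma(x))\leq D\leq R$, we get
\[
w(\sigma(x))=\chi(\sigma(x))=\chi(x)=w(x).
\]
Thus $w\sigma=w$. At least $3|T|/4$ of the terms in \eqref{eq:count} are therefore equal to $E(w)$. The remaining terms, at most $|T|/4$ in number, must cancel them, so one of these has absolute value at least $3|E(w)|$.
\end{proof}

\begin{theorem}
\label{thm:main}
For all positive integers $A,\kappa,D,K$ there is a constant $b$ with the following property. Let $X$ have growth $(A,\kappa)$, let $G$ be any group of permutations of $X$, and let $T\subseteq G$ be $(D,K)$-local. If $G$ has a $\lambda$-fold tiling by $T$, then $|T|$ divides $\lambda h$ for some positive integer $h$ with no prime factor above $b$.
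\end{theorem}

\begin{proof}
The number $b=A(2R^2)^\kappa$ is a polynomial in $R$. We can therefore fix $R\geq D$, depending only on $A,\kappa,D,K$, such that
\begin{equation}
\Big(1+\frac1{8K}\Big)^R>b\qquad\text{and}\qquad 3^{R/(8KD)}\geq4^Db. \label{eq:R}
\end{equation}
Take $\chi$ as above. By Lemma \ref{lem:count} it suffices to prove that $E(\chi)=0$.

Suppose not. Since $E(\chi)$ is an integer, $|E(\chi)|\geq1$. Starting from $w_0=\chi$, Lemma \ref{lem:grow} gives words $w_j$ with $\Phi(w_j)\leq jD$ and $|E(w_j)|\geq3^j$. We can pass from $w_j$ to $w_{j+1}$ whenever $jD\leq Rn/(8K)$. Hence some word $w$ satisfies
\[
|E(w)|>3^{Rn/(8KD)}\geq4^{Dn}b^n .
\]
On the other hand, an element of $T$ moves at most $D$ positions, so it is a product of at most $D$ transpositions. Thus $|T|\leq n^{2D}\leq4^{Dn}$, and Lemma \ref{lem:count} gives $|E(w)|\leq4^{Dn}b^n$. This is a contradiction.
\end{proof}

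The constant $b$ depends neither on $n$ nor on $\lambda$. For errors that occur within one window, the assumption of even spreading holds automatically.

\begin{corollary}
\label{cor:window}
For every $\ell$ there is a constant $b$ with the following property. Let $T\subseteq S_n$, and suppose that each element of $T$ fixes all positions outside some interval of $\ell$ consecutive positions. If $S_n$ has a $\lambda$-fold tiling by $T$, then every prime factor of $|T|$ above $b$ divides $\lambda$.
\end{corollary}

\begin{proof}
We may assume that $|T|>1$. Let $X$ be the set of positions moved by some element of $T$, and let $G$ be the group generated by $T$. The tiling restricts to a $\lambda$-fold tiling of $G$. We have $|X|\leq\ell|T|$, and each position is moved by at most $\ell\cdot\ell!$ elements of $T$. So $T$ is $(\ell^2,\ell^2\ell!)$-local on $X$, and Theorem \ref{thm:main} applies.
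\end{proof}

\begin{example}
Some assumption on $T$ is necessary. For every $n$, the set $\{\pi:\pi(1)=1\}$ is a $1$-fold tiling of $S_n$ by $T=\{\epsilon,(1,2),\dots,(1,n)\}$, and $|T|=n$.

Small primes cannot be excluded in Theorem \ref{thm:main} either. Fix a prime $p$ and take $(p^k-1)/(p-1)$ disjoint $p$-cycles, each on $p$ consecutive positions. Let $G$ be the group they generate, and let $T$ consist of their powers. The $p$-ary Hamming code is a $1$-fold tiling by $T$. Here $|T|=p^k$, and the locality parameters do not depend on $k$.
\end{example}

\begin{example}
Let $X$ be the $k\times k$ grid, which has growth $(5,2)$. Let $T$ consist of the identity and the exchanges of two adjacent cells. Then $T$ is $(2,4)$-local and $|T|=2k^2-2k+1$. By Proposition \ref{prop:BEG}, this number has a prime factor above $b$ for all large $k$. So this error model has no perfect code when $k$ is large.
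\end{example}

\section{The nonexistence of multifold perfect codes of fixed radius}
\label{sec:metrics}

In this section $t\geq1$ is fixed, and $B_t$ is the ball for any of the six weights of Section \ref{sec:pre}.

\begin{lemma}
\label{lem:ball}
For all sufficiently large $n$, $|B_t|=V_t(n)$, where $t!\,V_t$ is a monic polynomial of degree $t$ with integer coefficients. Moreover, $B_t$ is then $(D,K)$-local on a space of growth $(3,1)$, with $D$ and $K$ depending only on $t$.
\end{lemma}

\begin{proof}
In each case we find the polynomial, bound the displacement, and show that a given position is moved by $O_t(n^{t-1})$ elements of $B_t$. Together these facts give locality.

\emph{Kendall, footrule and rho.} Take $X=[n]$. All elements of $B_t$ have displacement at most $2t$. Split a permutation into the minimal intervals that it maps onto themselves, and call those of length at least $2$ its pieces. Each of the three weights is the sum of the weights of the pieces. A piece of length $L$ has weight at least $L-1$, because each of its $L-1$ internal gaps is crossed in both directions. The only piece of weight $1$ is $[2,1]$.

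Hence only finitely many sequences of pieces have total weight at most $t$. A sequence of $k$ pieces of total length $L$ can be placed in $\binom{n-L+k}{k}$ ways. We always have $k\leq t$, with equality only for $t$ copies of $[2,1]$. Summing over the sequences gives the polynomial. For each sequence, at most $Ln^{k-1}$ placements put a given position inside a piece.

\emph{Cyclic Kendall.} Take the $n$-cycle as $X$. The displacement is at most $2t$. An affine permutation of length at most $t$ moves each integer by at most $t$. So for $n>2t$, reduction modulo $n$ is a bijection from the ball of radius $t$ in the affine symmetric group onto $B_t$. The length generating function of that group is $(1-q^n)/(1-q)^n$ \cite[Chapter 7]{BB}. Therefore $|B_t|=\binom{n+t}{t}$.

\emph{Types $B$ and $D$.} Take for $X$ the path on the $2n$ points $-n,\dots,-1,1,\dots,n$. Each Coxeter generator has displacement at most $8$. The length generating function is $\prod_i(1-q^{d_i})/(1-q)^n$, where the $d_i$ are $2,4,\dots,2n$ in type $B$ and $2,4,\dots,2n-2,n$ in type $D$ \cite[Chapter 7]{BB}. For $n>t$, the coefficients $c_0=1,c_1,\dots,c_t$ of the numerator do not depend on $n$, and
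\[
|B_t|=\sum_{k=0}^tc_k\binom{n+t-k}{t-k}.
\]

In the last three cases there are $n$ generators, and each position is moved by at most three of them. An element of $B_t$ is a product of $t$ factors, each a generator or the identity. If it moves a given position, then so does one of the factors. There are at most $3t(n+1)^{t-1}$ such products.
\end{proof}

\begin{lemma}
\label{lem:roots}
If $p\leq t$ is prime, then $V_t$ has at least $p$ distinct complex roots.
\end{lemma}

\begin{proof}
Let $Q\in\mathbb Z[x]$ be the product of the distinct monic irreducible factors of $t!\,V_t$. For every large $n$, the prime $p$ divides $t!\,V_t(n)$, and hence it divides $Q(n)$. So the monic polynomial $Q$ vanishes at all residues modulo $p$, and $\deg Q\geq p$.
\end{proof}

\begin{theorem}
\label{thm:metrics}
For each of the six weights and each fixed $t\geq1$, the following statements hold.
\begin{enumerate}
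\item[(a)] There is a constant $b(t)$ such that, whenever a $\lambda$-fold perfect code of radius $t$ exists, every prime factor of $|B_t|$ above $b(t)$ divides $\lambda$.
\item[(b)] Let $t\geq2$, and let $p$ be the largest prime not exceeding $t$. For every $\varepsilon>0$ there is $c=c(t,\varepsilon)>0$ such that every $\lambda$-fold perfect code of radius $t$ and length $n$ satisfies $\lambda\geq c\,n^{p-1-\varepsilon}$. In particular, for each $\lambda$ such codes exist for only finitely many $n$.
\item[(c)] The number of lengths $n\leq x$ that admit a perfect code of radius $1$ is at most a fixed power of $\log x$ for large $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Finitely many values of $n$ can be absorbed into the constants, so we assume that Lemma \ref{lem:ball} applies. Part (a) then follows from Theorem \ref{thm:main}.

For (b), let $S$ be the set of primes up to $\max(b(t),t)$. Theorem \ref{thm:main} shows that $V_t(n)/[V_t(n)]_S$ divides $\lambda$. Let $Q$ be as in Lemma \ref{lem:roots}, so that $d=\deg Q\geq p\geq2$. Since $Q(n)$ divides $t!\,V_t(n)$, the integer $|Q(n)|/[Q(n)]_S$ also divides $\lambda$. Proposition \ref{prop:BEG}, applied with $\varepsilon/d$, gives
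\begin{equation}
\lambda\geq c'\,|Q(n)|^{1-1/d-\varepsilon/d}\geq c\,n^{d-1-\varepsilon}. \label{eq:lambda}
\end{equation}

For (c), $|B_1|$ is $n$ or $n+1$. By (a) it is a product of primes from a fixed finite set, and each exponent is at most $\log_2(x+1)$.
\end{proof}

\begin{example}
If $V_t$ has no multiple roots, then \eqref{eq:lambda} gives $\lambda\geq c\,n^{t-1-\varepsilon}$. This holds for every $t\geq2$ under the cyclic Kendall $\tau$-metric, where $V_t(n)=\binom{n+t}{t}$. Under the Kendall $\tau$-metric it holds for all four radii studied in \cite{WWYF}. Indeed, $2$, $3$ and $5$ are prime, and $V_4(n)=(n+1)(n+2)(n^2+3n-12)/24$ has four distinct roots.
\end{example}

\section{The nonexistence of perfect single-error-correcting codes under the Kendall $\tau$-metric}
\label{sec:one}

We now obtain a small explicit constant in the most studied case. Let $G=S_n$, and let $T$ be either $\{\epsilon,s_1,\dots,s_{n-1}\}$ or $\{s_1,\dots,s_{n-1}\}$. Put $m=|T|\in\{n,n-1\}$ and assume that $m\geq59$. Let $C$ be a $\lambda$-fold tiling by $T$.

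We use the colouring $\chi(i)=\lceil i/58\rceil$. It has $r+1$ colours, where $1\leq r\leq(n-1)/58\leq m/58$. Since $k!\leq(58!)^{k/58}$ for $k\leq58$ and $\ln58!<180.46$, we have
\begin{equation}
h\leq e^{3.112n}\leq22.5\,e^{3.112m}. \label{eq:h}
\end{equation}

Let $Y^r$ be the set of $r$-tuples $\mu$ of partitions, and let $|\mu|$ be the total number of boxes. Two tuples are adjacent if they differ by one box. Let $f(\mu)$ be the number of ways to build $\mu$ from the empty tuple by adding boxes one at a time. As $Y^r$ is an $r$-differential poset \cite{Sta}, we have
\begin{equation}
\sum_{\nu=\mu-\square}f(\nu)=f(\mu)\quad(|\mu|\geq1),\qquad
\sum_{\nu=\mu+\square}f(\nu)=r(|\mu|+1)f(\mu). \label{eq:diff}
\end{equation}
Moreover, the numbers $I_j=\sum_{|\mu|=j}f(\mu)$ satisfy
\begin{equation}
\sum_{j\geq0}I_j\frac{x^j}{j!}=\exp\Big(rx+\frac{rx^2}{2}\Big). \label{eq:I}
\end{equation}

To a word $w$ we attach $\mu(w)\in Y^r$ as follows. For $1\leq k\leq r$, the parts of the $k$th partition record, for each occurrence of the letter $k$, the number of larger letters to its left. The word can be recovered by inserting its letters in decreasing order, so $\mu$ is injective. The tuple $\mu(\chi)$ is empty. Exchanging adjacent letters $k<k'$ changes the $k$th partition by one box and leaves the others unchanged. Put
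\[
a_j=\sum_{w:\ |\mu(w)|=j}f(\mu(w))\,|E(w)|,\qquad a_{-1}=0 .
\]
In particular, $a_0=|E(\chi)|$.

\begin{lemma}
\label{lem:rec}
For all $j\geq0$,
\[
a_{j+1}\geq\big(m-\sqrt{r^2+8rj}\,\big)a_j-rj\,a_{j-1}.
\]
\end{lemma}

\begin{proof}
A partition with $c$ distinct parts has $2c+1$ neighbours and at least $c(c+1)/2$ boxes. So a partition with $k$ boxes has at most $\sqrt{1+8k}$ neighbours. By the Cauchy--Schwarz inequality, a tuple with $j$ boxes has at most $d_j=\sqrt{r^2+8rj}$ neighbours.

Define $g(\mu(w))=|E(w)|$, and let $g=0$ elsewhere on $Y^r$. The words $ws_i\neq w$ are distinct and correspond to neighbours of $\mu(w)$. If $|\mu(w)|=j$, then at least $m-d_j$ elements of $T$ therefore fix $w$. Equation \eqref{eq:count} gives
\[
(m-d_j)\,g(\mu)\leq\sum_{\nu=\mu\pm\square}g(\nu)\qquad(|\mu|=j).
\]
This also holds, trivially, when $\mu$ is not the tuple of a word. Multiply by $f(\mu)$ and sum over all $\mu$ with $|\mu|=j$. By \eqref{eq:diff}, the right side becomes $a_{j+1}+rj\,a_{j-1}$.
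\end{proof}

\begin{lemma}
\label{lem:zero}
$E(\chi)=0$.
\end{lemma}

\begin{proof}
Put $s=m/58\geq r$ and $y(z)=\sqrt{s(z+s/8)}$. Lemma \ref{lem:rec} implies that
\begin{equation}
a_{j+1}\geq\big(m-\sqrt8\,y(j)\big)a_j-y(j)^2a_{j-1}. \label{eq:rec}
\end{equation}
Define $z^*$ by $y(z^*)=m/(\sqrt8+2)$. For $-s/8<z\leq z^*$ define $\theta(z)\geq0$ by
\[
m=y(z)\big(\sqrt8+2\cosh\theta(z)\big).
\]
Then $\varphi(z)=y(z)e^{\theta(z)}$ is the larger root of $\varphi+y^2/\varphi=m-\sqrt8\,y$. Both $\theta$ and $\varphi$ decrease with $z$.

We claim that $a_{j+1}\geq\varphi(j)a_j$ for $0\leq j\leq z^*$. For $j=0$ this follows from \eqref{eq:rec}. For $j\geq1$, induction gives $a_{j-1}\leq a_j/\varphi(j-1)\leq a_j/\varphi(j)$, and we substitute this in \eqref{eq:rec}.

Let $J=\lfloor z^*\rfloor+1$. Since $0<z^*<58m/(\sqrt8+2)^2<2.49m$ and $m\geq59$, we have $1\leq J\leq2.51m$. Using $y(0)=s/\sqrt8$ and $y(j)\geq\sqrt{sj}$, we obtain
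\begin{equation}
a_J\geq a_0\sqrt{\frac{s}{8J}}\,\sqrt{s^JJ!}\;\exp\Big(\int_0^{z^*}\theta(z)\,dz\Big). \label{eq:lower}
\end{equation}

To evaluate the integral, differentiate $\int_0^\infty(\cosh\theta+\cosh\alpha)^{-1}d\theta=\alpha/\sinh\alpha$ with respect to $\alpha$ and set $\cosh\alpha=\sqrt2$. Integrating with respect to $\theta$ instead of $z$ then gives
\[
\int_{-s/8}^{z^*}\theta\,dz=\frac{m^2}{4s}\int_0^\infty\frac{d\theta}{(\sqrt2+\cosh\theta)^2}
=\frac{29m}{2}\big(\sqrt2\ln(1+\sqrt2)-1\big)>3.5735\,m .
\]
Since $\theta\leq\ln(m/y)$, we also have
\[
\int_{-s/8}^{0}\theta\,dz\leq\frac s8\Big(\ln(58\sqrt8)+\frac12\Big)<0.0121\,m .
\]
So the integral in \eqref{eq:lower} exceeds $3.561m$.

For an upper bound, Lemma \ref{lem:count} gives $a_J\leq mhI_J$. Take $x=\sqrt{J/s}$ in \eqref{eq:I}, and use $r\leq s$ and $J!\leq e\sqrt J\,(J/e)^J$. This gives
\[
I_J\leq J!\,(s/J)^{J/2}e^{\sqrt{sJ}+J/2}\leq\sqrt{s^JJ!}\;e^{1/2}J^{1/4}e^{\sqrt{sJ}} .
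\]
From $J\leq2.51m$ we get $\sqrt{sJ}\leq0.209m$ and $\sqrt{8J/s}\;e^{1/2}J^{1/4}\leq71m^{1/4}$. Combining these estimates with \eqref{eq:h} and \eqref{eq:lower}, we find
\[
|E(\chi)|=a_0\leq71\cdot22.5\,m^{5/4}e^{(3.112+0.209-3.561)m}\leq1600\,m^{5/4}e^{-0.24m}.
\]
The right side is less than $0.2$ at $m=59$ and decreases for larger $m$. As $E(\chi)$ is an integer, it is zero.
\end{proof}

Let $A_K(n,d)$ be the largest size of a code in $S_n$ with minimum Kendall $\tau$-distance $d$. The sphere-packing bound is $A_K(n,3)\leq(n-1)!$. The double-ball bound of \cite{BE} is $A_K(n,4)\leq n!/(2(n-1))$.

\begin{theorem}
\label{thm:53}
If $n$ has a prime factor above $53$, then $S_n$ has no perfect single-error-correcting code under the Kendall $\tau$-metric, so $A_K(n,3)<(n-1)!$. If $n-1$ has a prime factor above $53$, then $A_K(n,4)<n!/(2(n-1))$.
\end{theorem}

\begin{proof}
If $m$ has a prime factor above $53$, then $m\geq59$. By Lemmas \ref{lem:count} and \ref{lem:zero}, a $1$-fold tiling by $T$ would imply that $m$ divides $h$. This is impossible, since every prime factor of $h$ divides $58!$. The case $m=n$ proves the first statement.

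For the second, let $T=\{s_1,\dots,s_{n-1}\}$, and suppose that $C$ has minimum distance at least $4$ and size $n!/(2(n-1))$. For each $i$, the set $T\cup s_iT$ has $2(n-1)$ elements and diameter at most $3$. Each of its left translates contains at most one codeword, and the average number is exactly one. So $N(\pi)=|C\cap\pi T|$ satisfies $N(\pi)+N(\pi s_i)=1$ for all $\pi$ and $i$. Hence $N$ equals $1$ on one parity class of $S_n$ and $0$ on the other. It follows that $C$ lies in one parity class and that $C\cup s_1C$ is a $1$-fold tiling by $T$. This is excluded by the case $m=n-1$.
\end{proof}

There are $16$ primes up to $53$. So at most $(1+\log_2x)^{16}$ lengths $n\leq x$ can admit a perfect single-error-correcting code.

\section{Conclusion}
\label{sec:con}

We have shown that tilings of permutation groups by local error patterns obey a divisibility condition with a bounded set of primes. For six families of metrics and every fixed radius $t\geq2$, this excludes perfect codes of all large lengths and forces the multiplicity of a multifold perfect code to grow as a power of $n$. For radius $1$ it excludes perfect codes of almost all lengths.

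These results do not give a complete classification. Our bounds on $n$ depend on the radius, and the constant in Theorem \ref{thm:metrics}(b) is ineffective because Proposition \ref{prop:BEG} is. For one Kendall error, we do not exclude lengths whose prime factors are all at most $53$. The Hamming codes of Example 1 show that lengths such as powers of $2$ require an argument that uses more than locality.

\begin{thebibliography}{99}

\bibitem{ABJ} A. Abdollahi, J. Bagherian, F. Jafari, M. Khatami, F. Parvaresh and R. Sobhani, New upper bounds on the size of permutation codes under Kendall $\tau$-metric, arXiv:2303.02349.

\bibitem{AJMR} A. Abiad, D. Jaramillo-Velez, K. D. Morris and J. Rosenthal, Permutation codes via spectral graph theory, arXiv:2611.14819.

\bibitem{Aw} B. Awerbuch, Complexity of network synchronization, \emph{J. ACM} 32 (1985), 804--823.

\bibitem{BB} A. Bj\"orner and F. Brenti, \emph{Combinatorics of Coxeter Groups}, Springer, 2005.

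\bibitem{BEG} Y. Bugeaud, J.-H. Evertse and K. Gy\H{o}ry, $S$-parts of values of univariate polynomials, binary forms and decomposable forms at integral points, \emph{Acta Arith.} 184 (2018), 151--185.

\bibitem{BE} S. Buzaglo and T. Etzion, Bounds on the size of permutation codes with the Kendall $\tau$-metric, \emph{IEEE Trans. Inform. Theory} 61 (2015), 3241--3250.

\bibitem{DS} I. J. Dejter and O. Serra, Efficient dominating sets in Cayley graphs, \emph{Discrete Appl. Math.} 129 (2003), 319--328.

\bibitem{DG} P. Diaconis and R. L. Graham, Spearman's footrule as a measure of disarray, \emph{J. Roy. Statist. Soc. Ser. B} 39 (1977), 262--268.

\bibitem{EW} P. H. Edelman and D. White, Codes, transforms and the spectrum of the symmetric group, \emph{Pacific J. Math.} 143 (1990), 47--67.

\bibitem{JMSB} A. Jiang, R. Mateescu, M. Schwartz and J. Bruck, Rank modulation for flash memories, \emph{IEEE Trans. Inform. Theory} 55 (2009), 2659--2673.

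\bibitem{JSB} A. Jiang, M. Schwartz and J. Bruck, Correcting charge-constrained errors in the rank-modulation scheme, \emph{IEEE Trans. Inform. Theory} 56 (2010), 2112--2120.

\bibitem{KP} M. Keller and F. Pogorzelski, Agmon estimates for Schr\"odinger operators on graphs, arXiv:2104.04737.

\bibitem{RT} O. Rothaus and J. G. Thompson, A combinatorial problem in the symmetric group, \emph{Pacific J. Math.} 18 (1966), 175--178.

\bibitem{Sta} R. P. Stanley, Differential posets, \emph{J. Amer. Math. Soc.} 1 (1988), 919--961.

\bibitem{St} S. Steinerberger, An Agmon estimate for Schr\"odinger operators on graphs, arXiv:2206.09521.

\bibitem{WWYF} X. Wang, Y. Wang, W. Yin and F.-W. Fu, Nonexistence of perfect permutation codes under the Kendall $\tau$-metric, \emph{Des. Codes Cryptogr.} 89 (2021), 2511--2531; arXiv:2011.01600.

\end{thebibliography}

\end{document}
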